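\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\noindent{\bf\Large The null space of the asymptotic Fisher information matrix in hidden periodic diffusions}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent{\small{\bf ABSTRACT.}
We study hidden Markov models whose hidden chain is a sampled diffusion with additive noise on a torus of any dimension. The coefficients are analytic, and the observations may be scalar or even binary. We compute the null space of the limiting Fisher information, without any genericity assumption, in two cases. Either the drift is a gradient and the emission law is arbitrary, or the drift is arbitrary, the emission law is constant in no direction, and the sampling step avoids a discrete set. The only causes of singularity are decoupling, symmetry and translation of the hidden state. A counterexample shows that this can fail outside the two cases. For gradient drifts we also find all pairs of models whose observations have the same law.}

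\medskip
\noindent{\it AMS classification codes:} {\small Primary 62M09. Secondary 62F12, 60J60.}

\section{Introduction}

The maximum likelihood estimator (MLE) of a hidden Markov model (HMM) is known to be asymptotically normal when the hidden state space is finite \cite{BP,BRR} or compact \cite{JP,DMR}. These theorems take two properties for granted: the law of the observations identifies the parameter, and the asymptotic Fisher information $I(\theta)$ is invertible. The first does not imply the second. Douc \cite{D} proved that $I(\theta)$ is invertible exactly when the information of some finite block of observations is. On a continuous state space, however, the likelihood of a block is an integral over hidden paths, and the transition density is seldom explicit. One would like a criterion that can be read from the coefficients of the model.

Such criteria exist in two settings. For finitely many hidden states, the identifiability problem of Blackwell and Koopmans \cite{BK} was solved in \cite{IAK}, convenient sufficient conditions are given in \cite{AMR,AHL}, and the information matrix is studied in \cite{Ha,MR}. In systems theory, minimal linear systems \cite{GW} and minimal deterministic nonlinear systems \cite{HK,Su} are determined by their input-output behaviour up to a change of coordinates. For a generic deterministic system, one scalar output suffices \cite{Ta}.

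Less is known for nonlinear stochastic dynamics. The identification theorem of \cite{HS} assumes that certain integral operators linking states and observations are injective, and \cite{WW} uses data from several noise regimes. Browning et al.\ \cite{Br} point out that no general tool exists for partially observed stochastic differential equations. They treat linear equations and a class of two-dimensional equations that are linear in the hidden variable. We know of no description of the null space of $I(\theta)$ for a general class of nonlinear models with fewer observed than hidden coordinates.

We give such a description for periodic diffusions with additive noise, whose sampled kernels satisfy the uniform ergodicity assumption of \cite{D}. Information can be lost for three evident reasons. A group of hidden coordinates may be decoupled from everything that is observed. The model may have a symmetry, under which the perturbation averages to zero. Finally, the perturbation may merely translate the hidden state. Our main theorem says that, for gradient drifts, there is no other reason, whatever the emission law and the parameter value. It says the same for arbitrary drifts if the emission law is constant in no direction, except possibly for a discrete set of sampling steps. The result thus covers the degenerate parameter values and gives the exact rank at each of them.

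For example, let $d$ noisy rotors be coupled through an unknown symmetric matrix $J$, and record one noisy bit about the first rotor at each sampling time. The information about all $d(d-1)/2$ couplings is nonsingular if and only if no nontrivial signed permutation fixing the first node commutes with $J$. In the corresponding linear Gaussian network its rank is at most $2d$, since the autocovariance of one node is a sum of $d$ exponentials.

The proof works in the algebra of operators generated by the generator and the emission functions. This is an associative version of the estimation algebra of nonlinear filtering \cite{BC}, and a similar algebra is used in quantum system identification \cite{BY}. That reversibility prevents aliasing is known for fully observed processes \cite{HSc}. The link between algebras of functions and equidistant fibres, which lies behind Lemma~\ref{lem:geo}, is developed for polynomials in \cite{MeR}. Analyticity and periodicity are both used in the proof, and we make no claim for merely smooth coefficients or for non-compact state spaces.

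Section 2 describes the model. Section 3 states the results and derives them from a rigidity proposition, which is proved in Section 4.

\section{Model and assumptions}

Let $\Lambda$ be a lattice in $\R^d$ and $\mathbf X=\R^d/\Lambda$. A function on $\mathbf X$ is a $\Lambda$-periodic function $f(x)=\sum_k\hat f(k)e^{ik\cdot x}$, and the vectors $k$ with $\hat f(k)\neq0$ are its \emph{frequencies}. We identify a function with the operator of multiplication by it. We write $[A,B]=AB-BA$, $\partial_\xi=\xi\cdot\nabla$, $a:\nabla^2=\sum a_{ij}\partial_i\partial_j$ and $\Gamma(f,g)=\nabla f\cdot\nabla g$.

The parameter $\theta$ ranges over an open set $\Theta\subset\R^p$. The hidden process is the stationary diffusion on $\mathbf X$ with generator
$$
L_\theta=a_\theta:\nabla^2+b_\theta\cdot\nabla ,
$$
where $a_\theta$ is a constant positive definite matrix. Its semigroup is $P_t$, and $\mu_\theta$ denotes both its invariant probability and the density of this probability. The hidden chain $(X_k)$ is the diffusion at times $k\tau$, where $\tau>0$ is fixed. Given the chain, the observations $Y_k\in\mathbf Y$ are independent, with densities $g_\theta(\cdot|X_k)$ relative to a $\sigma$-finite measure $\nu$. The \emph{sensor functions} are
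$$
h_{\phi}(x)=\int\phi(y)\,g_\theta(y|x)\,\nu(dy),\qquad \phi\text{ bounded and measurable}.
$$

\noindent\textbf{Regularity assumptions.} These are in force throughout.
\begin{itemize}
\item[(\textbf{A1})] $a_\theta$ and $b_\theta(x)$ are $C^\infty$ in $(\theta,x)$.
\item[(\textbf{A2})] $g_\theta(y|x)$ is $C^\infty$ in $(\theta,x)$. It and each of its derivatives are bounded, locally uniformly in $(\theta,x)$, by a $\nu$-integrable function.
\item[(\textbf{A3})] $b_\theta$, the $h_\phi$, and their first derivatives in $\theta$ are real analytic in $x$.
\end{itemize}
We fix $\theta$ and usually omit it. After a linear change of coordinates we may and do assume that $a=\mathrm{Id}$ at this $\theta$. A dot denotes the derivative at $\theta$ in a direction $u\in\R^p$. We use the following standard facts. For $t>0$, $P_t$ has a smooth positive density. It is an analytic semigroup on every Sobolev space. For smooth $f$, $P_tf(x)$ and $\mu_\theta(x)$ are smooth in $\theta$, $x$ and $t\ge0$, and
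\begin{equation}\label{eq:duhamel}
\dot P_t=t\int_0^1P_{(1-r)t}\,\dot L\,P_{rt}\,dr .
\end{equation}

With $\bar p_\theta$ the density of $(Y_1,\dots,Y_n)$, put
$$
I_n(\theta)[u]=\mathbb E_\theta\big(u\cdot\nabla_\theta\log\bar p_\theta(Y_1,\dots,Y_n)\big)^2,\qquad
I(\theta)[u]=\liminf_{n\to\infty}I_n(\theta)[u]/n .
$$
Under the moment conditions of \cite{DMR}, these are the quadratic forms of the usual information matrices. We call $u$ \emph{null} if $I(\theta)[u]=0$, and $I(\theta)$ \emph{nonsingular} if only $u=0$ is null.

\medskip
\noindent\textbf{Structural assumptions.} We need just one of the following.
\begin{itemize}
\item[(\textbf{A4})] For every $\theta\in\Theta$, $b_\theta=-a_\theta\nabla U_\theta$ with $U_\theta$ a function on $\mathbf X$.
\item[(\textbf{A5})] At the given $\theta$, there is no $e\ne0$ such that $\partial_eh_\phi=0$ for all $\phi$.
\end{itemize}

\noindent\textbf{The reduced model.} Given a subspace $E\subset\R^d$, write $x=s+z$ with $s\in E$ and $z\in E^\perp$. Call $E$ \emph{autonomous} if the sensor functions and the $E$-component of $b$ depend only on $s$.

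Under (A5), the only autonomous subspace is $E_*=\R^d$. Under (A4), $E$ is autonomous if and only if it contains the frequencies of the $h_\phi$ and each frequency of $U$ lies in $E$ or in $E^\perp$. There is then a smallest autonomous subspace $E_*$. To find it, start from the span of the frequencies of the $h_\phi$, and keep adding frequencies of $U$ that are not orthogonal to the current span. We have $U=U_*(s)+U_\perp(z)$ for this subspace.

Since $E_*$ is spanned by frequencies, the projection $\Lambda_*$ of $\Lambda$ on $E_*$ is a lattice. Let $b_*$ be the $E_*$-component of $b$. The \emph{reduced model} is the diffusion on $E_*/\Lambda_*$ with generator $\Delta+b_*\cdot\nabla$ and the same emission law. It produces the same observations. A model is \emph{reduced} if $E_*=\R^d$.

\medskip
\noindent\textbf{Symmetries and averaging.} An isometry $\sigma(s)=Rs+c$ of $E_*$ acts on functions, vector fields and matrices by
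$$
\sigma^*f=f\circ\sigma,\qquad\sigma^*v=R^T(v\circ\sigma),\qquad\sigma^*\alpha=R^T\alpha R .
$$
Let $\G$ be the group of isometries of $E_*$ that preserve $b_*$ and all the $h_\phi$. Under (A4) they preserve $U_*$ too. So in both cases $\G$ preserves a family of periodic functions whose frequencies span $E_*$.

Any group of isometries that contains $\Lambda_*$ and preserves such a family contains $\Lambda_*$ with finite index. Indeed, $R$ permutes the frequencies of a given length of each function, which leaves finitely many choices for $R$. The translations in the group form a discrete set, because they satisfy $e^{ik\cdot c}=1$ for a spanning set of $k$.

For a function $f$ on $\mathbf X$, let $\bar f(s)$ be its conditional expectation given $s$ under $\mu$. Under (A5), $\bar f=f$. Under (A4), $\bar f$ is the mean of $f$ over $z$ with weight $e^{-U_\perp(z)}$. Define
$$
\M f=\frac1{[\G:\Lambda_*]}\sum_{\sigma\in\Lambda_*\backslash\G}\sigma^*\bar f .
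$$
For a vector field or a matrix, $\M$ is defined by applying the same formula to its $E_*$-component or its $E_*\times E_*$ block. The operator $\M$ preserves analyticity. It is the identity when $E_*=\R^d$ and $\G=\Lambda$.

\section{Main results}

We first recall, in its simplest case, the theorem whose hypotheses we want to check. It is not used in the proofs.

\begin{thm}[\cite{DMR}]\label{thm:dmr}
Let $\mathbf Y$ be finite and $g_\theta>0$. Let $\theta^*$ be an interior point of a compact set $\Theta_0\subset\Theta$. Suppose that no other point of $\Theta_0$ gives the same law to $(Y_k)$, and that $I(\theta^*)$ is nonsingular. Then, under $\theta^*$, the MLE over $\Theta_0$ is consistent and $\sqrt n(\hat\theta_n-\theta^*)\to\mathcal N(0,I(\theta^*)^{-1})$ in law.
\end{thm}

Our main result describes the null directions.

\begin{thm}\label{thm:main}
Assume {\rm(A1)--(A3)}, and either {\rm(A4)} or {\rm(A5)}. There is a set $\mathcal T\subset(0,\infty)$, depending on $\theta$ and with finitely many points in each bounded interval, such that the following holds for $\tau\notin\mathcal T$. A direction $u$ is null if and only if there is $\xi\in E_*$ with
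\begin{equation}\label{eq:main}
\M\dot a=0,\qquad\M\dot b=\partial_\xi b_*,\qquad\M\dot h_\phi=\partial_\xi h_\phi\quad\text{for all }\phi .
\end{equation}
Under {\rm(A4)}, $\mathcal T$ is empty.
\end{thm}

System \eqref{eq:main} is linear in $(u,\xi)$ and involves neither the transition density nor the likelihood. If the model has no decoupled part and no symmetry, it says that $u$ is null exactly when it translates the hidden state. The next theorem deals with the other hypothesis of Theorem~\ref{thm:dmr}.

\begin{thm}\label{thm:ident}
Consider two models with analytic gradient drifts and analytic sensor functions, each written in coordinates where $a=\mathrm{Id}$. They share $\mathbf Y$ and $\tau$, but their dimensions and lattices may differ. Their observations have the same law if and only if there is an isometry $\iota$ from $E_*$ onto $E_*'$ such that $U'_*\circ\iota-U_*$ is constant and $h'_\phi\circ\iota=h_\phi$ for all $\phi$.
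\end{thm}

Both theorems rest on a statement in which sampling no longer appears. A \emph{word} $w$ is a noncommutative real polynomial in the symbols $L$ and $h_\phi$. In each model it defines a differential operator, also written $w$, and a number $\omega(w)=\mu(w1)$. In the following proposition the $h_\phi$ may be any analytic periodic functions; they need not come from a density.

\begin{prop}\label{prop:rigid}
\begin{itemize}
\item[(i)] Consider a smooth family of models indexed by $\eps$ near $0\in\R$, satisfying {\rm(A1)}, {\rm(A3)}, and {\rm(A4)} or {\rm(A5)}. Suppose that the model at $\eps=0$ is reduced, and that its group $\G$ preserves $a$, $b$ and the $h_\phi$ for every $\eps$. If $\dot\omega(w)=0$ for all words, then $\dot a=0$, $\dot b=\partial_\xi b$ and $\dot h_\phi=\partial_\xi h_\phi$ for some $\xi\in\R^d$.
\item[(ii)] If two reduced analytic models with gradient drifts have the same functional $\omega$, they are related by an isometry as in Theorem~\ref{thm:ident}.
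\end{itemize}
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For sensor functions $h_0,\dots,h_n$ and $t\in[0,\infty)^n$, define the \emph{moment}
$$
m(t)=\mu(v),\qquad v=h_0P_{t_1}h_1\cdots P_{t_n}h_n .
$$

\emph{Step 1: finite blocks.} We claim that $u$ is null if and only if all the $\dot m$ vanish on the grid $\{\tau,2\tau,\dots\}^n$. This is the theorem of \cite{D}, taken one direction at a time; here is a short proof. On the grid, the moments are the expectations of products of bounded functions of distinct observations. If their derivatives vanish, then $u\cdot\nabla_\theta\bar p_\theta=0$ a.e.\ for every block, so $u$ is null. Otherwise, the expectation of some bounded $F(Y_1,\dots,Y_l)$ has derivative $c\ne0$. The sum $S_n=\sum_{j=0}^{n-l}F(Y_{j+1},\dots,Y_{j+l})$ has variance $O(n)$, by Doeblin's condition. The Cram\'er--Rao inequality gives $(n-l+1)^2c^2\le\mathrm{Var}(S_n)\,I_n(\theta)[u]$, so $u$ is not null.

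\emph{Step 2: from the grid to all times.} We show that, for $\tau$ outside a set $\mathcal T$ as in the theorem, $u$ is null if and only if all the $\dot m$ vanish identically.

Under (A4), $L$ is self-adjoint and nonpositive in $L^2(\mu)$. As a function of one time variable $t$, with the others fixed,
$$
\dot m=\mu(f_1P_tf_2)+\mu(f_3P_tf_4)+\mu(f_3\dot P_tf_2)
$$
for some smooth $f_i$. For $\mathrm{Re}\,t>0$, $P_t$ is a contraction, and $\|\dot LP_tf_2\|\le C\|(1-L)f_2\|$ by ellipticity. By \eqref{eq:duhamel}, $\dot m/(1+t)$ is therefore bounded and holomorphic in the right half-plane. The points $k\tau$ violate the Blaschke condition, so such a function is zero if it vanishes at all of them. We apply this to each time variable in turn.

In general, let $N$ be the space of directions for which all the $\dot m$ vanish identically. Choose $p-\dim N$ moments $m_i$ and times $t^i$ such that the vectors $\nabla_\theta m_i(t^i)$ are linearly independent. For all small $\tau$, they remain independent when the $t^i$ are moved to the nearest grid points $\tau k^i$. The null space is then $N$. Now freeze the integer vectors $k^i$ obtained for one such $\tau$. The Gram determinant of the $\nabla_\theta m_i(\tau k^i)$ is analytic in $\tau>0$ and not identically zero, and the null space is $N$ wherever it does not vanish. This gives $\mathcal T$.

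\emph{Step 3: averaging.} From its definition, $\M$ commutes with $L$, hence with $P_t$, and $\mu\M=\mu$. If $v$ is a smooth $\G$-invariant function of $s$, then
$$
\M(fv)=(\M f)v,\qquad\M(\dot Lv)=\M\dot a:\nabla^2v+\M\dot b\cdot\nabla v .
$$
The function $v$ in a moment is invariant, and so is a solution $\hat v$ of the Poisson equation $-L\hat v=v-\mu(v)$. Differentiating $\mu L=0$ gives $\dot\mu(v)=\mu(\dot L\hat v)$, so
$$
\dot m=\mu(\M\dot L\hat v)+\mu(\M\dot v).
$$
By \eqref{eq:duhamel} and induction on $n$, $\dot m$ is therefore also the derivative of the same moment in the reduced model, in the direction $(\M\dot a,\M\dot b,\M\dot h_\phi)$.

This direction is tangent to a $\G$-invariant family. Under (A5), take the family that is linear in $\eps$. Under (A4), $\nabla U_\perp$ has conditional mean zero, so
$$
\M\dot b=-(\M\dot a)\nabla U_*-\nabla\M\dot U ,
$$
and we take the drift $-(\mathrm{Id}+\eps\M\dot a)\nabla(U_*+\eps\M\dot U)$, which satisfies (A4).

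\emph{Step 4: necessity.} Let $u$ be null. Differentiating $\dot m\equiv0$ with respect to the times at $t=0$ gives $\dot\omega=0$ for the family of Step 3. Proposition~\ref{prop:rigid}(i) yields \eqref{eq:main}.

\emph{Step 5: sufficiency.} Suppose that a differential operator $T$ on the torus satisfies
\begin{equation}\label{eq:inner}
T1=0,\qquad\dot L=[T,L],\qquad\dot h_\phi=[T,h_\phi].
\end{equation}
Then \eqref{eq:duhamel} gives $\dot P_t=[T,P_t]$, so $\dot v=Tv$. Also $\dot\mu(v)=\mu(TL\hat v)=-\mu(Tv)$. Hence $\dot m=0$. Under \eqref{eq:main}, this applies to the family of Step 3 with $T=\partial_\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
We may assume that both models are reduced. Each moment equals $\lim_{t\to\infty}P_tv$, where $P_t$ can be viewed as the semigroup of the diffusion on $\R^d$. This expression does not involve the lattice, so the existence of $\iota$ implies equality of the laws. Conversely, equal laws give equal moments on the grid. Moments are bounded and holomorphic in each time variable, so they agree at all times, as in Step 2. Thus $\omega=\omega'$, and Proposition~\ref{prop:rigid}(ii) applies.
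\end{proof}

We now treat the example of the introduction.

\begin{cor}\label{cor:rotors}
Let $\Lambda=2\pi\mathbb Z^d$, $a=\mathrm{Id}$ and $U_J(x)=-\sum_{i<j}J_{ij}\cos(x_i-x_j)$. The parameter is the symmetric matrix $J$, with zero diagonal. Suppose that the emission law is known and is a nonconstant function of $x_1$ alone. Then $I(J)$ is nonsingular if and only if the identity is the only signed permutation matrix $S$ with $Se_1=e_1$ and $SJS^T=J$.
\end{cor}

\begin{proof}
Permuting the hidden rotors and turning some of them by $\pi$ shows that $J'$ and $SJ'S^T$ always give the same law. If $S\ne\mathrm{Id}$ fixes $J$, the directions $J'-SJ'S^T$ are therefore null, and they are not all zero.

Suppose that there is no such $S$. The graph of the nonzero $J_{ij}$ is connected, since otherwise we could change the sign of a component. Hence $E_*=\R^d$. Let $\sigma(x)=Rx+c$ belong to $\G$. Then $Re_1=\pm e_1$, and $R$ permutes the vectors $\pm(e_i-e_j)$ with $J_{ij}\ne0$. Together with $e_1$ these generate $\mathbb Z^d$, so $R$ is a signed permutation. Its signs agree along edges, hence everywhere. Since $U_J\circ\sigma=U_J$ is even, $c_i-c_j\in\pi\mathbb Z$ along edges, hence for all $i,j$.

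It follows that there is a signed permutation $S$ fixing $e_1$ such that $U_{J'}\circ\sigma=U_{SJ'S^T}$ for all $J'$. This $S$ fixes $J$, so it is the identity. Thus $\M\dot b=\dot b$, and \eqref{eq:main} gives $\nabla U_{\dot J}=\partial_\xi\nabla U_J$. The left side is odd and the right side is even, so $\dot J=0$.
\end{proof}

\noindent\textbf{A counterexample.} Theorem~\ref{thm:main} is false if (A4) and (A5) are both dropped, even when the drift is a gradient at the parameter under study. Let $b=-\nabla U$, let the emission law be constant along a unit vector $e$, and put $T=\partial_e^2-(\partial_eU)\partial_e$. Write $\nabla'$ and $\Delta'$ for the gradient and Laplacian in $e^\perp$. The second order terms of $[T,L]$ cancel, and $[T,L]=\beta\cdot\nabla$ with
$$
\beta=\nabla'\big(\tfrac12(\partial_eU)^2-\partial_e^2U\big)-\partial_e\big(\tfrac12|\nabla'U|^2-\Delta'U\big)\,e .
$$
By \eqref{eq:inner}, the family with drift $-\nabla U+\eps\beta$ has zero information at $\eps=0$, for every $\tau$.

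Up to a gradient, $\beta=-2(\partial_eW)e$, where $W=\frac14|\nabla U|^2-\frac12\Delta U$. So $\beta$ has nonzero curl as soon as $\nabla'\partial_eW\not\equiv0$, and it is then not of the form $\partial_\xi b$. For instance, take $d=2$, $\Lambda=2\pi\mathbb Z^2$, $U=-\cos(x_1-x_2)$ and $e=e_2$, and observe the angle $x_1$ with von Mises noise. Then $E_*=\R^2$ and $\G=\Lambda$, so $\M$ is the identity and \eqref{eq:main} fails.

\section{Proof of Proposition~\ref{prop:rigid}}

The case $d=0$ of (i) is trivial. We therefore assume for (i) that some sensor function is nonconstant.

\medskip
\noindent\textbf{Stable algebras.} Let $\A$ be an algebra of real analytic functions on $\mathbf X$ that contains the constants. Call $\A$ \emph{stable} if, for all $f,g\in\A$ and $m\ge1$, it contains
\begin{equation}\label{eq:stable}
x\mapsto\partial_t^mf\big(x+t\nabla g(x)\big)\big|_{t=0}.
\end{equation}
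For $m=1$ this function is $\Gamma(f,g)$.

Let $E$ be the span of the frequencies of the elements of $\A$, let $r=\dim E$, and write $x=s+z$ accordingly. The elements of $\A$ depend only on $s$. Let $\G_\A$ be the group of isometries of $\R^d$ that preserve each of them. Call $x$ \emph{regular} if $\{\nabla f(x):f\in\A\}=E$.

\begin{lemma}\label{lem:geo}
Let $\A$ be stable.
\begin{itemize}
\item[(i)] Almost every point is regular.
\item[(ii)] If $x$ is regular and $f(x')=f(x)$ for all $f\in\A$, then $x'\in\G_\A x$.
\item[(iii)] If $q$ is continuous and $\G_\A$-invariant, and $\int_{\mathbf X}fq\,dx=0$ for all $f\in\A$, then $q=0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $k\ne0$ be a difference of two frequencies. Since $k\in E$, some $g_k\in\A$ has $k\cdot\nabla g_k\not\equiv0$. By analyticity, almost every $x$ satisfies $k\cdot\nabla g_k(x)\ne0$ for all these countably many $k$. Fix such an $x$. The vector space $\{\nabla g(x):g\in\A\}$ lies in none of the hyperplanes $k^\perp$, so it contains a vector $v=\nabla g(x)$ outside all of them.

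Let $\eta$ be orthogonal to this vector space, and let $f\in\A$. The derivative of \eqref{eq:stable} along $\eta$ vanishes at $x$ for every $m\ge0$. By analyticity in $t$,
$$
(\eta+t\eta')\cdot\nabla f(x+tv)=0\quad\text{for all }t\in\R,\qquad\text{where }\eta'=\nabla^2g(x)\eta .
$$
The almost periodic function $\eta'\cdot\nabla f(x+tv)$ thus tends to $0$ as $t\to\infty$, so it vanishes. What remains is
$$
\sum_k\hat f(k)e^{ik\cdot x}(k\cdot\eta)\,e^{itk\cdot v}=0 .
$$
The numbers $k\cdot v$ are distinct. Hence $\eta$ is orthogonal to every frequency of every $f\in\A$, that is, to $E$.

(ii) The vectors $\nabla g(x)$ and $\nabla g(x')$, $g\in\A$, have the same scalar products, because $\A$ is closed under $\Gamma$. So $\nabla g(x)\mapsto\nabla g(x')$ is a linear isometry $R$ of $E$, which we extend by the identity on $E^\perp$. By stability, $f(x+t\nabla g(x))$ and $f(x'+t\nabla g(x'))$ have the same Taylor series in $t$. Hence $f(x+v)=f(x'+Rv)$ for all $v\in\R^d$ and $f\in\A$.

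(iii) By (i), there are $f_1,\dots,f_r\in\A$ such that
\begin{equation}\label{eq:gram}
\gamma=\det\big(\Gamma(f_i,f_j)\big)_{i,j\le r}
\end{equation}
is not identically zero. Then $\gamma\in\A$, $\gamma>0$ almost everywhere, and $\gamma=0$ at nonregular points. By (ii), $\gamma q$ takes the same value at any two points that $\A$ does not separate. By the Stone--Weierstrass theorem it is a uniform limit of elements of $\A$. So $\int\gamma q^2=0$.
\end{proof}

\noindent\textbf{Scalar words.} Consider a family as in Proposition~\ref{prop:rigid}(i). Each word has a value $w$ and a derivative $\dot w$ at $\eps=0$. Both are $\G$-invariant differential operators with analytic coefficients. Call the word \emph{scalar} if both are functions. From now on, $\A$ is the algebra of values of scalar words. It contains the sensor functions, and $\G\subset\G_\A$.

This algebra is stable. To see this, start from a scalar word $f$, apply $A\mapsto[L,A]$ $m$ times, and then apply $A\mapsto[A,g]$ $m$ times. The first operations raise the order to at most $m$, and the others bring it back to $0$. This holds for any second order operator $L$, so the resulting word is scalar. A computation of principal symbols shows that its value is $2^mm!$ times \eqref{eq:stable}.

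Fix scalar words $f_1,\dots,f_r$ and $\gamma$ as in \eqref{eq:gram}, and let $(\gamma^{ij})$ be the inverse of the matrix $(\Gamma(f_i,f_j))$. We will use expressions containing $\gamma^{-1}$, on the dense open set $\{\gamma\ne0\}$. The identity
$$
w\gamma^{-1}=\gamma^{-1}w-\gamma^{-1}[w,\gamma]\gamma^{-1}
$$
and induction on the order show that any such expression, multiplied on the left by a large power $\gamma^N$, agrees with a word to first order in $\eps$. The two expressions we need most are
$$
D_f=\tfrac12[L,f]\quad(f\text{ scalar}),\qquad K=L-\sum_{i,j\le r}D_{f_i}\gamma^{ij}D_{f_j}.
$$

We will also need an observability property of the model at $\eps=0$. It is proved below in each of the two cases.
\begin{itemize}
\item[(O)] If $q$ is a continuous $\G$-invariant function and $\mu(w'q\,w1)=0$ for all words $w,w'$, then $q=0$.
\end{itemize}

\begin{lemma}\label{lem:zeta}
Assume {\rm(O)} and $\dot\omega=0$. Then the $E\times E$ block of $\dot a$ vanishes, and there is an analytic map $\zeta:E^\perp\to E$ such that, for every scalar word $f$,
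\begin{equation}\label{eq:zeta}
\dot f(s+z)=\zeta(z)\cdot\nabla f(s).
\end{equation}
\end{lemma}

\begin{proof}
On $\{\gamma\ne0\}$, define $\zeta(x)\in E$ by $\zeta\cdot\nabla f_i=\dot f_i$ for $i\le r$. We first show that $\dot f=\zeta\cdot\nabla f$ on this set.

Fix $x$ with $\gamma(x)\ne0$. Near $x$, $f=\kappa(f_1,\dots,f_r)$ for some $\kappa\in C^\infty(\R^r)$. By invariance, this identity holds on an open set containing $\G_\A x$. By Lemma~\ref{lem:geo}(ii), $\A$ separates $x$ from every point outside that set. By compactness of $\mathbf X$, there are $\delta>0$ and a finite sum of squares $\rho\in\A$, with $\rho(x)=0$, such that the identity holds on $\{\rho<\delta\}$. Choose a smooth $\chi$ equal to $1$ near $0$ and to $0$ on $[\delta,\infty)$, and put
$$
\Psi=\chi(\rho)\big(f-\kappa(f_1,\dots,f_r)\big).
$$
Then $\Psi\equiv0$ at $\eps=0$. Approximating $\chi$ and $\kappa$ by polynomials, in $C^\infty$ on compact sets, we obtain for all words $w,w'$
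$$
0=\dot\omega(w'\Psi w)=\mu(w'\dot\Psi\,w1).
$$
By (O), $\dot\Psi=0$. At $x$ this reads $\dot f=\sum_i\partial_i\kappa\,\dot f_i=\zeta\cdot\nabla f$, as claimed.

Now apply this to the scalar word $\frac12[[L,f],g]$. Its value is $\Gamma(f,g)$ and its derivative is $\nabla f\cdot\dot a\nabla g+\Gamma(\dot f,g)+\Gamma(f,\dot g)$. In orthonormal coordinates whose first $r$ axes span $E$, we get
\begin{equation}\label{eq:killing}
\partial_i\zeta_j+\partial_j\zeta_i=-\dot a_{ij},\qquad i,j\le r .
\end{equation}
For $i,j,k\le r$, the derivative $\partial_i\partial_j\zeta_k$ is thus symmetric in $(i,j)$ and antisymmetric in $(j,k)$, hence zero. So $\zeta=A(z)s+\zeta_0(z)$ for all $z$ and all $s$ in some ball, with $A$ and $\zeta_0$ analytic. By analyticity, $\dot f=(A(z)s+\zeta_0(z))\cdot\nabla f$ on the whole of $\R^d$.

Let $\lambda$ be the projection on $E$ of a vector of $\Lambda$; it is a period of $f$. Since $\dot f(s+n\lambda+z)$ is bounded in $n$, we have $A(z)\lambda\cdot\nabla f=0$ for all $f\in\A$. Hence $A(z)\lambda=0$. These $\lambda$ span $E$, so $A=0$, and \eqref{eq:killing} completes the proof.
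\end{proof}

\noindent\textbf{Gradient drifts.} Under (A4), put $\varphi=e^{-U/2}$. For each $\eps$,
$$
H=\varphi L\varphi^{-1}=a:\nabla^2-W,\qquad W=\varphi^{-1}\,a:\nabla^2\varphi .
$$
This conjugation changes neither the set of scalar words nor their values and derivatives. So in this paragraph we evaluate all words at $H$ in place of $L$.

Recall that $\Delta-W$ has, up to a factor, a unique positive periodic eigenfunction, which here is $\varphi$. By uniqueness, it is invariant under all translations that preserve $W$. It therefore does not depend on the choice of a lattice of periods, and it is invariant under all isometries that preserve $W$. Moreover, if $W=W_1(s)+W_2(z)$, then $\varphi$ is the product of the eigenfunctions of $\Delta-W_1$ and $\Delta-W_2$, so that $U=U_1(s)+U_2(z)$.

At $\eps=0$, the operator $D_f=\nabla f\cdot\nabla+\frac12\Delta f$ is real, formally skew-symmetric, and acts on $s$ only. So $\sum D_{f_i}\gamma^{ij}D_{f_j}$ is real and formally symmetric, and it has the principal symbol of $\Delta_s$. It therefore equals $\Delta_s-V$, where $V(s)$ is a function determined by $f_1,\dots,f_r$ and the Euclidean structure. Hence
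\begin{align}
K&=\Delta_z+V-W,\label{eq:K}\\
K_f&:=[D_f,[D_f,K]]-\tfrac12[D_{\Gamma(f,f)},K]=\nabla f\cdot\nabla^2(V-W)\,\nabla f .\label{eq:Kf}
\end{align}

\begin{lemma}\label{lem:grad}
Assume {\rm(A4)} and the conclusions of Lemma~\ref{lem:zeta}. Then $E=\R^d$ and $\G_\A=\G$. Moreover, $\zeta$ is a constant $\xi$, $\dot a=0$ and $\dot W=\partial_\xi W$.
\end{lemma}

\begin{proof}
The main point is to show that $\gamma^NK_f$ is scalar. For $i\le r$, define first order operators
$$
Z_i=\tfrac12[\Delta_z,\zeta_i]+\sum_{j>r}\dot a_{ij}\partial_j,\qquad T=\sum_{i\le r}(\zeta_i\partial_i-s_iZ_i).
$$
The $Z_i$ act on $z$ only. Put $w^\circ=\dot w-[T,w]$, an operation that obeys Leibniz's rule. A direct computation gives
$$
[T,\Delta]=2\sum_{i\le r<j}\dot a_{ij}\partial_i\partial_j-\sum_{i\le r}s_i[Z_i,\Delta_z].
$$
Since the $E\times E$ block of $\dot a$ vanishes,
$$
H^\circ=B_0+\sum_{i\le r}s_iB_i+q ,
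$$
where the operators $B_0,\dots,B_r$ involve $z$ only and $q=[T,W]-\dot W$ is a function.

For scalar $f$, \eqref{eq:zeta} gives $f^\circ=0$, and then $D_f^\circ=\frac12[H^\circ,f]=0$. Hence $K^\circ=H^\circ$. The commutators in \eqref{eq:Kf} compute a Hessian in $s$, which annihilates terms that are affine in $s$. So
$$
K_f^\circ=\nabla f\cdot(\nabla^2q)\,\nabla f .
$$
As $T$ has order one, $[T,K_f]$ is a function too. Thus $\gamma^NK_f$ is scalar.

Its value lies in $\A$, so it depends only on $s$. At a regular point, $\nabla f$ can be any vector of $E$. It follows that $\partial_{e'}\partial_e^2W=0$ for all $e\in E$ and $e'\in E^\perp$. Every frequency of $W$ therefore lies in $E$ or in $E^\perp$. So $W$, and hence $U$, is the sum of a function of $s$ and a function of $z$. This means that $E$ is autonomous. Since the model is reduced, $E=\R^d$.

There is now no variable $z$. So $\zeta=\xi$ is constant, $\dot a=0$ and $T=\partial_\xi$. Both $K=V-W$ and $K^\circ=q$ are functions, so $\gamma^NK$ is scalar. This has two consequences. First, $\gamma^Nq=(\gamma^NK)^\circ=0$, that is, $\dot W=\partial_\xi W$. Second, $\G_\A$ preserves $K$ as well as $V$. It therefore preserves $W$, hence $U$, and so $\G_\A=\G$.
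\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:rigid}(i) under (A4).} First apply Lemma~\ref{lem:grad} to the family that does not depend on $\eps$, for which the conclusions of Lemma~\ref{lem:zeta} hold with $\zeta=0$. The algebra of this family has symmetry group $\G$. Property (O) follows by applying Lemma~\ref{lem:geo}(iii) to this algebra and to the function $\mu q$.

We can now apply Lemmas~\ref{lem:zeta} and \ref{lem:grad} to the given family. They yield $\dot a=0$, $\dot h_\phi=\partial_\xi h_\phi$ and $\dot W=\partial_\xi W$. Differentiating $H\varphi=0$ in $\eps$ and along $\xi$ gives $H(\dot\varphi-\partial_\xi\varphi)=0$. Hence $\dot U-\partial_\xi U$ is constant, and $\dot b=\partial_\xi b$.\qed

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:rigid}(i) under (A5).} Here $E=\R^d$ from the start, and we return to $L$. With $\nabla_k=\partial_k+b_k/2$,
$$
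L=\sum_k\nabla_k^2-W,\qquad W=\tfrac14|b|^2+\tfrac12\operatorname{div}b,\qquad D_f=\sum_k(\partial_kf)\nabla_k+\tfrac12\Delta f .
$$

\emph{Two scalar words.} Expanding a product of operators $D_f$ and functions in terms of the $\nabla_k$ uses only the rule $[\nabla_k,F]=\partial_kF$. The coefficients of the expansion therefore do not depend on $b$, and $K=V-W$ as in \eqref{eq:K}. In the same way,
$$
[D_f,D_g]-\sum_{i,j}\gamma^{ij}\,[[D_f,D_g],f_j]\,D_{f_i}
=\tfrac12\sum_{k,l}\partial_kf\,\partial_lg\,(\partial_kb_l-\partial_lb_k)+V_{f,g},
$$
where the function $V_{f,g}$ is determined by $f$, $g$, the $f_i$ and the Euclidean structure. Both computations remain valid to first order in $\eps$, with the Euclidean structure given by $a_\eps$. So both expressions become scalar words after multiplication by $\gamma^N$. In particular, $\G_\A$ preserves $W$ and the curl of $b$.

\emph{Proof of }(O). Let $\sigma$ range over representatives of the finite set $\G\backslash\G_\A$. The vector fields $\sigma^*b$ are distinct, and they have a common lattice of periods $\Lambda_0$. They have the same curl, so
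$$
\sigma^*b=b+2\nabla\log u_\sigma ,
$$
where $u_\sigma$ is $e^{c_\sigma\cdot x}$ times a positive analytic $\Lambda_0$-periodic function. They also have the same $W$, so the generator with drift $\sigma^*b$ is $u_\sigma^{-1}Lu_\sigma$. Hence $Lu_\sigma=0$, and for every word $w$ and smooth $v$ on $\R^d$,
\begin{equation}\label{eq:sheet}
(wv)\circ\sigma=u_\sigma^{-1}\,w\big(u_\sigma\,(v\circ\sigma)\big).
\end{equation}

The vectors $c_\sigma$ are distinct. Indeed, if $c_\sigma=c_{\sigma'}$, then $u_{\sigma'}/u_\sigma$ is periodic and is annihilated by the generator $u_\sigma^{-1}Lu_\sigma$. It is therefore constant, and $\sigma^*b=\sigma'^*b$.

Exponential polynomials on a lattice with distinct real exponents are linearly independent. Restricting to cosets of $\Lambda_0$, we deduce that, if each $l_\sigma$ is a linear function plus a $\Lambda_0$-periodic function, then
\begin{equation}\label{eq:indep}
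\sum_\sigma l_\sigma u_\sigma\equiv0\quad\Longrightarrow\quad l_\sigma\equiv0\ \text{ for all }\sigma .
\end{equation}
Also, if $\gamma(x)\ne0$, $v$ is analytic and $(wv)(x)=0$ for all words $w$, then $v\equiv0$. This is because products of the $D_{f_i}$ yield all derivatives of $v$ at $x$.

Now let $q$ be as in (O). The function $\mu q\,w1$ is $\G$-invariant and orthogonal to $\A$. By Lemma~\ref{lem:geo}(iii), $\sum_\sigma(\mu q\,w1)\circ\sigma=0$. Fix $x$ with $\gamma(x)\ne0$. By \eqref{eq:sheet} and the preceding remark,
$$
\sum_\sigma\frac{(\mu q)(\sigma x)}{u_\sigma(x)}\,u_\sigma(y)=0\qquad\text{for all }y\in\R^d .
$$
By \eqref{eq:indep}, $q(x)=0$. This proves (O).

\emph{Conclusion.} Lemma~\ref{lem:zeta} gives $\dot a=0$, and a constant $\xi$ with $\dot f=\partial_\xi f$ for all scalar words. Since $f$ and $\dot f$ are $\G$-invariant, so is $\xi$. Translating the model of index $\eps$ does not change $\omega$, so we may assume that $\xi=0$. We must then show that $\dot b=0$.

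The two scalar words above now have zero derivative. Hence $\dot W=0$ and $\dot b$ has zero curl. Write $\dot b=2\nabla\psi$, where $\psi$ is a linear function plus a periodic one. The equation $\dot W=0$ reads $L\psi=0$, so $\dot L=[L,\psi]$. Thus $\dot w=[w,\psi]$ for every word.

Since $\dot\omega(fw)=0$ for scalar $f$, the $\G$-invariant function $\dot\mu\,w1+\mu\,(w\psi-\psi\,w1)$ is orthogonal to $\A$. Arguing as for (O), we find that for $\gamma(x)\ne0$ and all $y$,
$$
\sum_\sigma\big\{(\dot\mu-\mu\psi)(\sigma x)+\mu(\sigma x)\,\psi(\sigma y)\big\}\frac{u_\sigma(y)}{u_\sigma(x)}=0 .
$$
We apply \eqref{eq:indep}, after replacing $\Lambda_0$ by a sublattice if necessary. It shows that $\psi$ is constant. So $\dot b=0$.\qed

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:rigid}(ii).} This time, call a word scalar if its values $f$ and $f'$ in the two models are both functions. These values form stable algebras $\A$ and $\A'$, with frequency spans $E$ and $E'$. The correspondence $f\leftrightarrow f'$ respects products and the operations \eqref{eq:stable}.

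Since $\omega=\omega'$, the functions $f$ and $f'$ have the same moments under $\mu$ and $\mu'$, and hence the same range. In particular, a Gram determinant vanishes identically in one model if and only if it does in the other. By Lemma~\ref{lem:geo}(i), $\dim E=\dim E'$, and the same words $f_1,\dots,f_r$ can be used in \eqref{eq:gram} for both models. If $r=0$, both reduced models are points and the result is clear.

Otherwise, \eqref{eq:Kf} holds in both models, so $\gamma^NK_f$ is scalar. As in Lemma~\ref{lem:grad}, it follows that $E$ and $E'$ are autonomous. Hence $E=\R^d$ and $E'=\R^{d'}$. By \eqref{eq:K}, $\gamma^NK$ is then scalar too.

Fix $x$ with $\gamma(x)\ne0$. There is a point $x'$ with $f'(x')=f(x)$ for all scalar words. If there were none, compactness would give a finite sum of squares that vanishes at $x$ in the first model and nowhere in the second, contrary to the equality of ranges. The proof of Lemma~\ref{lem:geo}(ii) now gives an isometry $\iota$ with $f'\circ\iota=f$ for all scalar words. Applying this to the $h_\phi$, the $f_i$ and $\gamma^NK$ gives $h'_\phi\circ\iota=h_\phi$, $V'\circ\iota=V$ and $W'\circ\iota=W$. By uniqueness of the positive periodic eigenfunction, $U'\circ\iota-U$ is constant.\qed

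\end{document}
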